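# A direct sum theorem for cutting plane proofs using split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a pure integer program made of $k$ independent blocks, each with an integral solution and with $n$ variables in $[-U,U]$. We prove that if a bound on the objective is derived with $L$ split cuts, then it can be derived with $\mathrm{poly}(n,\log U)\cdot(L+k)$ split cuts that each involve a single block. The polynomial does not depend on $k$ or on any coefficient, and it must grow at least linearly with $n$. We also strengthen Dash's exponential lower bound for split-cut proofs. It remains true if every inequality valid for the surviving points of a fixed denominator $q=O(n^2\log^3 n)$ may be added at no cost, where $n$ is the number of variables.

**Key words.** cutting-plane proof, split cut, direct sum, Chvátal closure, flatness theorem.

## 1 Introduction

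A cutting-plane proof certifies a bound on an integer program by adding cuts to its linear relaxation, one at a time, until the bound is implied. Its *length* is the number of cuts. A *split cut* [6] for a polyhedron $P$ is an inequality that holds on both $P\cap\{\pi^Tx\le\pi_0\}$ and $P\cap\{\pi^Tx\ge\pi_0+1\}$, for some integral $\pi$ and $\pi_0$. Gomory-Chvátal cuts and mixed-integer rounding cuts are of this form. Pudlák [16] gave an exponential lower bound on the length of Gomory-Chvátal proofs, and Dash [8] extended it to split cuts.

The main step in Dash's argument concerns a product of two polyhedra. A split cut for the product follows from one split cut for each factor [8, proof of Lemma 8]. Lindner and Masing [15, Theorem 5.5] proved that the split closure of a product is the product of the split closures. Gläser and Pfetsch [13, Corollary 9] proved that a smallest branch-and-bound refutation of a product has the same size as one of its easier factor.

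These results do not say how many factors a single cut can really serve. Suppose that a program has $k$ independent feasible blocks, and that proving optimality for block $i$ takes $L_i$ cuts. The whole program then takes between $\max_i L_i$ and $\sum_i L_i$ cuts. Can cuts that aggregate many blocks bring the length down to the first value? This is the *direct sum* question for split cuts. Such savings are impossible for monotone boolean circuits [12], whereas general circuits can evaluate many copies of a hardest function for about the price of one [19]. Dense cuts and disjunctions can be far stronger than sparse ones [2], but we have not found this question in the literature on cutting planes.

We answer it, up to a polynomial in the size of one block, for bounded pure integer programs. If each block lies in $[-U,U]^n$ and contains an integral point, then every split-cut derivation of the optimal bound has length at least

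$$\frac{L_1+\dots+L_k}{\Phi}-k,$$

where $\Phi$ is polynomial in $n$ and $\log U$. More generally, a derivation of any bound with $L$ cuts can be replaced by one with $\Phi\cdot(L+k)$ cuts, each on a single block (Theorem 11). Decomposing every cut as in [8] gives $kL$. The improvement matters when both $k$ and $L$ are large compared with $\Phi$, whose degree we have not optimized. Some loss is unavoidable: $\Phi$ must be at least $n/4$, and the term $k$ cannot be dropped (Theorem 13).

The proof follows only the points whose coordinates are multiples of $1/q$. On these points, a split cut for the product can be replaced by cuts in at most $q-1$ blocks, however large $k$ is. Most of the work lies in showing that, for a suitable $q=O(n^2\log^3 n)$, ignoring all other points changes the length of proofs only polynomially (Theorem 7).

This second fact also extends Dash's lower bound to a system with unlimited free inferences (Corollary 8). Filmus, Hrubeš and Lauria [10] proved lower bounds for inferences that are sound on 0-1 points and have a bounded number of premises. Our free inferences must be sound on a finer grid, but they may have any number of premises.

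Section 2 contains definitions and standard facts. Section 3 treats points with a fixed denominator, and Section 4 treats products.

## 2 Notation and Definitions

All variables are integer variables. An affine function or an inequality is *integral* if all its coefficients, including the constant term, are integers. Thus $f\le0$, with $f$ a real affine function, is a split cut for $P$ if it holds on $P\cap\{z\le0\}$ and on $P\cap\{z\ge1\}$ for some integral affine function $z$. If $f$ is integral and $f<1$ on $P$, we may take $z=f$, and $f\le0$ is a *Gomory-Chvátal (GC) cut*. The *Chvátal closure* of $P$ consists of the points of $P$ that satisfy all GC cuts.

A *proof from $P$* is a sequence of inequalities, each a split cut for the polyhedron defined by $P$ and the earlier ones. It *proves* every inequality valid for the final polyhedron. We write $\ell(P,c,d)$ for the least length of a proof of $c^Tx\le d$ from $P$. Counting the conclusion as a line, as in [8], adds at most one. A proof from $P$ is also a proof from any polyhedron contained in $P$, so proofs can be concatenated.

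**Lemma 1** *Let $P\subseteq\mathbb R^n$ be defined by a finite linear system. An inequality valid for $P$ is valid for a subsystem of at most $n+1$ inequalities. A split cut for $P$ is a split cut for a subsystem of at most $2n+2$ inequalities.*

**Proof** Write the inequality as $f\le0$. For the first claim, apply Helly's theorem to the halfspaces of the system together with $\{f>0\}$. For the second, apply it once with $\{f>0,\ z\le0\}$ and once with $\{f>0,\ z\ge1\}$. ∎

We use the flatness theorem in the following form. Any polynomial bound would serve equally well.

**Theorem 2** *(Reis and Rothvoss [17]) There is a constant $C\ge1$ for which $\omega(n)=Cn\log_2^3(2n)$ has the following property. If a nonempty polytope $K\subseteq\mathbb R^n$ has no integral point, then $\max_K\pi^Tx-\min_K\pi^Tx\le\omega(n)$ for some nonzero $\pi\in\mathbb Z^n$.*

The lower-dimensional case follows from the full-dimensional one by enlarging $K$ slightly.

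**Definition 3** *Let $P\subseteq\mathbb R^n$ be a polytope and $q\ge2$ an integer. A* $q$-proof *of length $m$ from $P$ is a sequence of sets*

$$G^0=P\cap\tfrac1q\mathbb Z^n,\qquad G^t=G^{t-1}\cap\{f_t\le0\}\quad(t=1,\dots,m),$$

*where $f_t\le0$ is a split cut for $\mathrm{conv}(G^{t-1})$. It proves every inequality valid for $G^m$. The least length of a $q$-proof of $c^Tx\le d$ from $P$ is denoted by $\ell_q(P,c,d)$.*

In a $q$-proof, every inequality valid for the surviving points of denominator $q$ is available at no cost. The cuts of an ordinary proof define a $q$-proof, so $\ell_q\le\ell$.

## 3 Points with a fixed denominator

In this section $U$ is a positive integer, and

$$\mathcal B=[-U,U]^n,\qquad q=q(n)=\lfloor2n\,\omega(n)\rfloor+1,\qquad \Gamma=\tfrac1q\mathbb Z^n.$$

Unless stated otherwise, a quantity is *polynomial* if it is bounded by an absolute polynomial in $n$ and $\log(2U)$. We will show that each free inference of a $q$-proof can be made with polynomially many split cuts.

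The first lemma combines induction on flat directions, as in Cook, Coullard and Turán [5], with a one-sided form of Babai's nearest-plane rounding [1].

**Lemma 4** *A polytope $K\subseteq\mathbb R^n$ with no point of $\Gamma$ has empty Chvátal closure.*

**Proof** Suppose that $p$ lies in the Chvátal closure of $K$. Let $\theta=\omega(n)/q$, so that $2n\theta<1$. Unimodular maps and integral translations preserve $\Gamma$ and GC cuts. We show for $j=0,\dots,n$ that, after such changes of coordinates, $p_1=\dots=p_j=0$ and the following holds.

$(*_j)$ For every real linear function $h$ of $x_1,\dots,x_j$, there is an integral linear function $u$ of $x_1,\dots,x_j$ with $h-u\le j\theta$ on $K$.

For $j=n$ this gives $p=0\in K\cap\Gamma$, a contradiction. The case $j=0$ is trivial, so assume the claim for some $j<n$.

The section $K_j=K\cap\{x_1=\dots=x_j=0\}$ contains $p$. The set $qK_j$, viewed in $\mathbb R^{n-j}$, has no integral point. Take a primitive direction given by Theorem 2. After a unimodular change of the last $n-j$ coordinates, this direction is $x_{j+1}$, and so $|x_{j+1}-p_{j+1}|\le\theta$ on $K_j$. By linear programming duality, there are linear functions $h^+,h^-$ of $x_1,\dots,x_j$ with

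$$\pm(x_{j+1}-p_{j+1})\le\theta+h^\pm(x)\quad\text{on }K.\tag{1}$$

Let $u^\pm$ be the integral functions that $(*_j)$ gives for $h^\pm$. Then

$$\pm x_{j+1}-u^\pm(x)\le\pm p_{j+1}+(j+1)\theta\quad\text{on }K.$$

Rounding down the right-hand sides gives two GC cuts. Since $p$ satisfies them and $u^\pm(p)=0$, each of the intervals

$$[\,p_{j+1},\ p_{j+1}+(j+1)\theta\,],\qquad[\,p_{j+1}-(j+1)\theta,\ p_{j+1}\,]$$

contains an integer. These integers differ by at most $2n\theta<1$, so both equal $p_{j+1}$. Translate so that $p_{j+1}=0$.

To prove $(*_{j+1})$, consider $h+\lambda x_{j+1}$, where $h$ depends on $x_1,\dots,x_j$. Let $\rho=\lambda-\lfloor\lambda\rfloor$, and let $u$ be given by $(*_j)$ for $h+\rho h^+$. By (1), on $K$ we have

$$h+\lambda x_{j+1}-(u+\lfloor\lambda\rfloor x_{j+1})\le\rho\theta+(h+\rho h^+-u)\le(j+1)\theta.\qquad∎$$

The next lemma turns an empty Chvátal closure into a short derivation. Its hypothesis is a variant of the verification scheme of Dey and Pokutta [9]. Bhardwaj and Narayanan [3, Theorem 1.5] obtain short split-cut proofs under a different hypothesis, namely that the violating points map into a planar lattice-free set. They also shrink a bound geometrically in their fixed-dimension argument. Repeated division by two appears in Buss and Clote [4].

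**Lemma 5** *Let $S\subseteq\mathbb R^n$ be a polytope defined by integral inequalities, let $c^Tx\le d$ be integral, and suppose that every coefficient has at most $\sigma$ bits. If $K=S\cap\{c^Tx\ge d+\frac12\}$ has empty Chvátal closure, then $\ell(S,c,d)$ is bounded by a polynomial in $n$ and $\sigma$.*

**Proof** If $K$ is empty, one GC cut suffices. Otherwise write $K=\{Ax\le b\}$ with $A,b$ integral. Its Chvátal closure is obtained by adding the cuts $y^TAx\le\lfloor y^Tb\rfloor$ in which $y^TA$ is integral, $0\le y<1$, and $y$ has at most $n$ nonzero entries. To see this, take a basic optimal dual solution for a given cut and subtract its integer part. These cuts have size polynomial in $n$ and $\sigma$.

By Helly's theorem, some $r\le n+1$ of these cuts, say $f_1\le0,\dots,f_r\le0$, have no common solution in $K$. Here $f_j$ is integral and $f_j<1$ on $K$. The linear program $\max\{c^Tx:x\in S,\ f_j(x)\le0\ \forall j\}$ is infeasible or has value less than $d+\frac12$. Its dual is feasible because $S$ is a nonempty polytope. Hence there are $\lambda_j\ge0$ with

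$$c^Tx\le d+\tfrac12+\sum_j\lambda_jf_j(x)\quad\text{on }S.\tag{2}$$

The dual multipliers can be taken to form a basic solution of a system with $n+1$ rows. So there is a positive integer $\beta$, polynomial in $n$ and $\sigma$, with $\lambda_j\le2^\beta$ for all $j$ and $\max_Sc^Tx-d\le2^\beta$.

We add cuts in rounds. Let $R\subseteq S$ be the polytope at the start of a round. If $c^Tx<d+1$ on $R$, one GC cut finishes the proof. Otherwise define

$$h=\max_Rc^Tx,\qquad\gamma=h-d-\tfrac12\ge\tfrac12,\qquad s(x)=(h-c^Tx)/\gamma.$$

On $R$ we have $s\ge0$, and every point of $R$ with $s\le1$ lies in $K$. Inequality (2) becomes

$$s+\sum_j(\lambda_j/\gamma)f_j\ge1.\tag{3}$$

Let $J$ be the set of indices $j$ such that $f_j(y)>0$ for some $y\in R$ with $s(y)\le\frac12$. We claim that

$$f_j\le2s\qquad(j\in J)\tag{4}$$

are split cuts for $R$. The inequality clearly holds where $f_j\le0$. If $x\in R$ and $f_j(x)\ge1$, then $s(x)>1$. With $y$ as in the definition of $J$, let

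$$t=\frac{1-s(y)}{s(x)-s(y)}\ge\frac1{2s(x)}.$$

The point $(1-t)y+tx$ lies in $R$ and has $s=1$, so it lies in $K$. Hence $1>(1-t)f_j(y)+tf_j(x)\ge tf_j(x)$, which gives $f_j(x)<2s(x)$. This proves the claim, and we add the cuts (4).

For $j\notin J$, we have $f_j\le0$ on the nonempty set $R\cap\{s\le\frac12\}$. By duality, $f_j\le\mu_j(s-\frac12)$ on $R$ for some $\mu_j\ge0$. Substituting in (3) gives, for some $M\ge0$,

$$(1+M)s+\sum_{j\in J}(\lambda_j/\gamma)f_j\ge1+M/2\ge(1+M)/2.$$

Thus $2s+\sum_{j\in J}\nu_jf_j\ge1$ with $0\le\nu_j\le2^{\beta+2}$. By (4) and $s\ge0$, we have $(\nu_j-\lfloor\nu_j\rfloor)f_j\le2s$. Therefore

$$\alpha s+\sum_{j\in J}m_jf_j\ge1\tag{5}$$

is valid, with $\alpha=2+2r$ and $m_j=\lfloor\nu_j\rfloor$.

We now halve the integers $m_j$ repeatedly. Given (5), let $z=\sum_{j\in J}\lfloor m_j/2\rfloor f_j$. By (4), $(\alpha+2r)s+2z\ge1$ is valid. Hence

$$(\alpha+2r)s+z\ge1$$

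is a split cut: it holds where $z\le0$ because there $z\ge2z$, and where $z\ge1$ because $s\ge0$. This is the basic mixed-integer inequality with fractional part $\frac12$, and it again has the form (5).

After $\beta+3$ halvings every $m_j$ is zero, and we have proved $Ds\ge1$ with $D=2+2r(\beta+4)$. So a round uses at most $r+\beta+3$ cuts, and it either empties the polytope or multiplies $\gamma$ by at most $1-1/D$. Initially $\gamma\le2^\beta$, so there are at most $D(\beta+2)$ rounds. ∎

The cuts in a proof may have arbitrary coefficients, so we need to reduce them before applying Lemma 5. We use the decomposition of Frank and Tardos [11], much as Dadush and Tiwari [7] do for branching proofs, and the standard lifting of a GC cut from a face [18, Section 23.1].

**Lemma 6** *Let $R\subseteq\mathcal B$ be a polytope, and let $w$ be a real affine function with $w\le0$ on $R$. A proof from $R$ of length at most $2n+2$ yields integral inequalities $f_1\le0,\dots,f_m\le0$ of polynomial bit size such that every point of $\mathcal B\cap\Gamma$ satisfying them also satisfies $w\le0$.*

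**Proof** Let $\|\cdot\|$ denote the largest absolute value of a coefficient. Put $N=q(nU+1)$ and $w_1=w$. If $w_j\ne0$, Dirichlet's approximation theorem gives an integer $t_j$ with $1\le t_j\le N^{n+1}$ and an integral affine function $v_j$ such that

$$w_{j+1}=t_jw_j/\|w_j\|-v_j\quad\text{satisfies}\quad\|w_{j+1}\|<1/N.$$

Every coefficient of $w_j/\|w_j\|$ equal to $0$ or $\pm1$ becomes $0$ in $w_{j+1}$. Hence $w_{m+1}=0$ for some $m\le n+1$. On $\mathcal B$ we have $|w_{j+1}|<1/q$ and $|v_j|\le T$, where $T=(nU+1)N^{n+1}$. The recursion also shows that

$$v_1(x)=\dots=v_{j-1}(x)=0\ \Longrightarrow\ v_j(x)+w_{j+1}(x)\text{ has the same sign as }w(x).\tag{6}$$

Define $F_0=0$, $f_j=v_j+TF_{j-1}$ and $F_j=f_1+\dots+f_j$. Then $\|F_j\|<(T+1)^j$, so the functions $f_j$ have polynomial bit size.

Suppose that $f_1\le0,\dots,f_{j-1}\le0$ have been added, so that $F_{j-1}\le0$ on the current polytope. Where $F_{j-1}=0$, all of $f_1,\dots,f_{j-1}$ vanish, and so do $v_1,\dots,v_{j-1}$. There $v_j<1$ by (6). Checking the finitely many vertices, we see that $v_j+\nu F_{j-1}<1$ on the whole polytope for a large integer $\nu$. Add the GC cut $v_j+\nu F_{j-1}\le0$. Now $f_j\le0$ holds where $F_{j-1}\ge0$, and it holds where $F_{j-1}\le-1$ by the choice of $T$. So it is a split cut, and two cuts per index suffice.

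Finally, let $x\in\mathcal B\cap\Gamma$ satisfy all $f_j\le0$. If every $v_j(x)$ is zero, then $w(x)=0$. Otherwise let $j$ be the first index with $v_j(x)\ne0$. Then $v_j(x)=f_j(x)\le-1/q$, and $w(x)<0$ by (6). ∎

**Theorem 7** *There is a quantity $\Psi\ge1$, polynomial in $n$ and $\log(2U)$, such that for every polytope $P\subseteq[-U,U]^n$, every real $c$ and $d$, and $q=q(n)$,*

$$\ell_q(P,c,d)\le\ell(P,c,d)\le\Psi\cdot(\ell_q(P,c,d)+1).$$

**Proof** We first show that, for a polytope $R\subseteq\mathcal B$, every inequality valid for $R\cap\Gamma$ has a proof from $R$ of polynomial length.

The polytope $\mathrm{conv}(R\cap\Gamma)$ is defined by integral inequalities of polynomial size [18, Theorem 10.2]. By Lemma 1, it suffices to prove $n+1$ of them. Let $a^Tx\le b$ be one. Apply Lemma 6 to each inequality defining $R$, and let $S$ be the polytope defined by $\mathcal B$ and all the resulting inequalities. Then $S\cap\Gamma\subseteq R$, so $S\cap\{a^Tx\ge b+\frac12\}$ has no point of $\Gamma$. By Lemmas 4 and 5, $a^Tx\le b$ has a proof from $S$ of polynomial length.

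By Lemma 1, this proof needs only polynomially many of the inequalities defining $S$. Each of those can be proved from $R$ with at most $2n+2$ cuts. Proving them first gives the required proof from $R$.

Now let $G^0,\dots,G^m$ be a $q$-proof of $c^Tx\le d$ from $P$. We build an ordinary proof whose polytope $R^t$ after stage $t$ satisfies $R^t\cap\Gamma\subseteq G^t$, starting with $R^0=P$. By Lemma 1, the next cut of the $q$-proof is a split cut for a system of at most $2n+2$ inequalities valid for $G^t$. They are valid for $R^t\cap\Gamma$, so we prove them as above and then add the cut. At the end, $c^Tx\le d$ is valid for $R^m\cap\Gamma$, and we prove it in the same way. Each of these $m+1$ stages has polynomial length. ∎

The *clique-colouring polytopes* $Q\subseteq[0,1]^n$ have no integral points, and Dash [8, Corollary 11] proved that $\ell(Q,0,-1)\ge2^{n^{\Omega(1)}}$. Theorem 7 with $U=1$ gives the following.

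**Corollary 8** *For $q=q(n)$, every $q$-proof of $0\le-1$ from the clique-colouring polytope in $n$ variables has length $2^{n^{\Omega(1)}}$.*

A GC cut that lowers its right-hand side by less than $1/q$ removes no point of $\Gamma$. In particular, every GC refutation of $Q$ must round by at least $1/q$ exponentially many times, however many smaller roundings it makes.

## 4 Complexity of split-cut proofs for products

In this section $x^i\in\mathbb R^n$ denotes the variables of block $i$. Smaller blocks can be padded with variables fixed at zero.

The next lemma refines [8, Lemma 8] by bounding the number of blocks that need a cut. It rests on the pigeonhole argument familiar from Gomory's group problem [14]. Here $q\ge2$ is any integer.

**Lemma 9** *Let $G_1,\dots,G_k\subseteq\frac1q\mathbb Z^n$ be finite sets, each containing an integral point. Let $\sum_ia_i^Tx^i\le b$ be a split cut for $\prod_i\mathrm{conv}(G_i)$. There are numbers $g_i$ with $\sum_ig_i\le b$, and a set $I$ of at most $q-1$ indices, such that $a_i^Tx^i\le g_i$ is valid for $G_i$ when $i\notin I$ and is a split cut for $\mathrm{conv}(G_i)$ when $i\in I$.*

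**Proof** Let the cut be derived from a disjunction on $\sum_i\pi_i^Tx^i$, with each $\pi_i$ integral. It then holds at every point of the product where this sum is an integer.

Let $p^i$ maximize $a_i^Tx$ over $G_i$. Choose a maximal set $J$, possibly empty, for which $\sum_{i\in J}\pi_i^Tp^i$ is an integer, and let $I$ be its complement. Among any $q$ multiples of $1/q$, some nonempty subfamily has an integral sum, since two of the $q+1$ partial sums agree modulo 1. The maximality of $J$ therefore gives $|I|\le q-1$.

For $i\in J$, put $y^i=p^i$. For $i\in I$, let $y^i$ maximize $a_i^Tx$ over the nonempty compact set $\{x\in\mathrm{conv}(G_i):\pi_i^Tx\in\mathbb Z\}$. Put $g_i=a_i^Ty^i$. As $\sum_i\pi_i^Ty^i$ is an integer, $\sum_ig_i\le b$. The claim for $i\in J$ holds by the choice of $p^i$.

For $i\in I$, let $\delta=\lfloor\pi_i^Tp^i\rfloor$. Take $x\in\mathrm{conv}(G_i)$ with $\pi_i^Tx\le\delta$ or $\pi_i^Tx\ge\delta+1$. The segment from $x$ to $p^i$ contains a point $x'$ with $\pi_i^Tx'\in\{\delta,\delta+1\}$. Since $a_i^Tx\le a_i^Tp^i$, we have $a_i^Tx\le a_i^Tx'\le g_i$. ∎

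**Theorem 10** *Let $q\ge2$, and let $P_1,\dots,P_k$ be polytopes, each containing an integral point. If $\sum_ic_i^Tx^i\le d$ has a $q$-proof of length $L$ from $\prod_iP_i$, then there are numbers $d_i$ with $\sum_id_i\le d$ and*

$$\sum_i\ell_q(P_i,c_i,d_i)\le(q-1)L.$$

**Proof** Let $G^0,\dots,G^L$ be the $q$-proof. We maintain sets $G_i$ whose product is contained in $G^t$, starting with $G_i=P_i\cap\frac1q\mathbb Z^n$.

Since $\prod_i\mathrm{conv}(G_i)\subseteq\mathrm{conv}(G^t)$, Lemma 9 applies to the next cut. For $i\in I$, replace $G_i$ by $G_i\cap\{a_i^Tx\le g_i\}$. This is one step of a $q$-proof from $P_i$, and it removes no integral point. As $\sum_ig_i\le b$, the new product is contained in $G^{t+1}$.

In all we make at most $(q-1)L$ steps. At the end, take $d_i=\max_{G_i}c_i^Tx$. ∎

For $q=2$ there is no loss, so lower bounds that hold for 2-proofs add up exactly. For example, consider the stable set problem on $k$ disjoint odd cycles, with the edge formulation. In each cycle, the all-$\frac12$ point violates the optimal bound, and one GC cut proves that bound. Hence the whole problem takes exactly $k$ split cuts.

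We can now prove the main result.

**Theorem 11** *There is a quantity $\Phi$, polynomial in $n$ and $\log(2U)$, with the following property. Let $P_1,\dots,P_k\subseteq[-U,U]^n$ be polytopes, each containing an integral point. If $\sum_ic_i^Tx^i\le d$ has a split-cut proof of length $L$ from $\prod_iP_i$, then there are numbers $d_i$ with $\sum_id_i\le d$ and*

$$\sum_i\ell(P_i,c_i,d_i)\le\Phi\cdot(L+k).$$

*In particular, the inequality has a proof of length at most $\Phi\cdot(L+k)$ in which every cut and its disjunction involve a single block.*

**Proof** Take $q=q(n)$, which does not depend on $k$. The given proof defines a $q$-proof of length $L$. Let $d_1,\dots,d_k$ be given by Theorem 10. Applying Theorem 7 to each block yields

$$\sum_i\ell(P_i,c_i,d_i)\le\Psi\sum_i\big(\ell_q(P_i,c_i,d_i)+1\big)\le\Psi\cdot\big((q-1)L+k\big).$$

So $\Phi=q\Psi$ suffices. ∎

**Corollary 12** *Let $P_1,\dots,P_k$ be as in Theorem 11. Let $d_i^*=\max\{c_i^Tx:x\in P_i\cap\mathbb Z^n\}$ and $L_i=\ell(P_i,c_i,d_i^*)$. The least length $L$ of a split-cut proof of $\sum_ic_i^Tx^i\le\sum_id_i^*$ from $\prod_iP_i$ satisfies*

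$$\frac1\Phi\sum_iL_i-k\ \le\ L\ \le\ \sum_iL_i.$$

**Proof** The upper bound follows by concatenation. In Theorem 11, each bound $d_i$ is provable, so $d_i\ge d_i^*$. Since $\sum_id_i\le\sum_id_i^*$, we have $d_i=d_i^*$ for all $i$. ∎

For an explicit case, let $Q=\{Ax\le b\}\subseteq[0,1]^n$ be a clique-colouring polytope, with the bounds included in the system. Define

$$\widehat Q=\{(x,t):Ax\le tb,\ 0\le t\le1\}.$$

Its only integral point is the origin. Setting $t=1$ in a proof of $t\le0$ gives a refutation of $Q$. By Corollary 12, proving $\sum_it^i\le0$ from $k$ copies of $\widehat Q$ takes $k\cdot2^{n^{\Omega(1)}}$ split cuts, uniformly in $k$.

Proofs of polynomial length, on the other hand, can be shared among any prescribed number of blocks.

**Theorem 13** *For all $n,k\ge1$ there is a polytope $P\subseteq[0,1]^n$, whose only integral point is the origin, with the following property. Proving that the sum of all variables is at most $0$ takes at least $n/2$ split cuts from $P$, and at most $n$ split cuts from the product of $k$ copies of $P$.*

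**Proof** Let $\varepsilon=1/(k+1)$ and

$$P=\{x\in[0,1]^n:\ x_j\le\varepsilon+(x_1+\dots+x_{j-1})/\varepsilon\ \text{ for all }j\}.$$

In the product, once the first $j-1$ variables of every block are forced to zero, we have $\sum_ix^i_j\le k\varepsilon<1$. The GC cut $\sum_ix^i_j\le0$ then forces the $j$th variables to zero. So $n$ cuts suffice.

Now consider a proof from $P$. Let $e_j$ be the $j$th unit vector. For $j\in J\subseteq\{1,\dots,n\}$, let

$$V(J,j)=\Big\{\varepsilon e_j+\sum_{l\in X}e_l:\ X\subseteq\{l\in J:l>j\}\Big\}.$$

Say that $J$ *survives* if the current polytope contains $V(J,j)$ for all $j\in J$. Initially $\{1,\dots,n\}$ survives, and at the end no nonempty set does. It suffices to show that if $J$ survives before a cut $a^Tx\le b$, then a subset $J'$ with $|J'|\ge|J|-2$ survives after it.

The origin satisfies the cut, so $b\ge0$. Let $W(j)$ be the sum of the positive $a_l$ with $l\in J$ and $l\ge j$. If $W(1)\le b$, then $J$ survives. Otherwise let $u$ be the largest index with $W(u)>b$. Then $u\in J$, $a_u>0$ and $W(u+1)\le b$. Let $v$ be the largest index in $J$ with $v<u$ and $a_v>0$, or $v=0$ if there is none. Put $J'=J\setminus\{u,v\}$.

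For $j\in J'$ with $j>v$, every point of $V(J',j)$ has $a^Tx\le W(u+1)\le b$.

Now let $j\in J'$ with $j<v$. Let $z\le0$, $z\ge1$ be the disjunction of the cut, so that $0<z<1$ at every point removed. Some point of $V(J,v)$ has $a^Tx=\varepsilon a_v+W(u)>b$. Its only fractional coordinate is $x_v$, so the coefficient of $x_v$ in $z$ is a nonzero integer. If a point $x\in V(J',j)$ were removed, then $x+e_v\in V(J,j)$ would be removed too, since $a_v>0$. But $z$ cannot lie in $(0,1)$ at both points. Hence $J'$ survives. ∎

Taking $k=n$ shows that $\Phi\ge n/4$ in Theorem 11, even for $U=1$. Letting $k$ grow shows that $L+k$ cannot be replaced by $L$.

The independence of the blocks is also needed, since one linking inequality can restore a saving of a factor $k$. Add $\sum_it^i\le1$ to $k$ copies of $\widehat Q$, and let $L_0$ be the least length of a proof of $t\le0$ from $\widehat Q$. The sum of the blocks now lies in $\widehat Q$, so substitution gives a proof of $\sum_it^i\le0$ with $L_0$ cuts. A proof in which each cut involves one block needs $kL_0$ cuts. Indeed, setting all blocks other than the $i$th to zero leaves a proof from $\widehat Q$ in which only the cuts on block $i$ have any effect.

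Theorem 11 concerns pure integer blocks and proofs that derive the bound. We do not know whether it extends to blocks with continuous variables, or to refutations that begin by adding the negated bound as a constraint.
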